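# NECESSARY AND SUFFICIENT CONDITIONS IN KERNEL SMOOTHING WITH CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expansions of the mean squared error of a kernel smoother are usually derived from sufficient conditions on the error correlations. This paper finds necessary and sufficient conditions, for interior points of an equally spaced design and symmetric kernels with compact support. The errors are weakly stationary, and their spectrum may change with the sample size.

For any normalization and any Hölder class, the error processes for which the normalized variance converges for every kernel in the class are characterized. When the error variances are bounded, the classical expansion holds for all kernels of bounded variation or Hölder order above 1/2 exactly when partial sums of the errors have asymptotically linear variance. The exponent 1/2 is sharp. Corresponding results cover every regularly varying rate, and a Mellin transform decides whether the expansion for a single kernel forces the condition on the errors. For a fixed error process, the quadratic kernel and a point of nonzero curvature, the optimized mean squared error is asymptotic to a positive multiple of $n^{-4/5}$ if and only if the long-run variance exists and is positive and finite.

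Keywords: mean squared error; kernel regression; spectral measure; long memory; Tauberian theorem; bandwidth.

## 1. INTRODUCTION

Correlation among the errors leaves the bias of a kernel smoother unchanged, but alters its variance. Altman (1990, Theorem 1) considered errors with variance $\sigma^2$ and absolutely summable correlations, whose sum over positive lags is $S_\rho$. In the notation defined below, her expansion is

$$MSE(x,\lambda,n)=\Big(\frac{\lambda^p s_Kf^{(p)}(x)}{p!}\Big)^2+\frac{\tau^2W_K}{n\lambda}+o(\lambda^{2p})+o\Big(\frac1{n\lambda}\Big),\tag{1}$$

with $\tau^2=\sigma^2(1+2S_\rho)$.

Now suppose that the errors are white noise plus a seasonal sinusoid with random phase. The correlations do not even tend to zero. Formula (1) nevertheless holds for the quadratic kernel, while it fails for some kernels of Hölder order 1/2 (Section 6). For which errors, then, is (1) true? How does the answer depend on the smoothness of the kernel? What other variance formulas can occur?

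Much is known about sufficient conditions. Hart (1991) studied short memory errors. Hall and Hart (1990) related the classical rate to summability of the covariances and found the optimal rates under long memory. Robinson (1997) and Beran and Feng (2002) treated long memory, short memory and negative dependence together, through the behavior of a spectral density at zero. Related variance asymptotics for random measures are given by Krishnapur and Yogeshwaran (2024) and Lachièze-Rey (2026).

The closest converse is that of Deligiannidis and Utev (2013), which extends work of Hardy and Littlewood (1924). It characterizes regular variation of the variance of partial sums, and so settles the case of the uniform kernel and one fixed process. Leonenko and Olenko (2013) survey analogous theorems for averages of random fields over balls and spheres. The characterizations here cover general kernels and errors that depend on the sample size. They also identify the exact condition on the spectrum away from zero that each degree of kernel smoothness requires.

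The estimator is that of Priestley and Chao (1972). With bandwidth $\lambda$, and $m=n\lambda$, it is

$$\hat f_{\lambda,n}(x)=\frac1m\sum_{j=1}^nK(u_j)\,y_{n,j},\qquad u_j=\frac{j-nx}{m}.\tag{2}$$

A kernel is any function with the following two properties.

A) $K$ is even and $\int K=1$.

B) $K$ is Riemann integrable and has compact support.

Its order $p$ is the least positive integer with $s_K=\int u^pK(u)\,du\ne0$. Write $W_K=\int K^2$ and $\tilde K(t)=\int K(u)e^{itu}du$.

Smoothness is measured in two ways. For $0\le\alpha<\infty$, the class $C^\alpha$ consists of the compactly supported functions with $\lfloor\alpha\rfloor$ continuous derivatives. If $\alpha$ is not an integer, the last derivative must be Hölder of order $\alpha-\lfloor\alpha\rfloor$. The intersection of these classes is $C^\infty$. Second, put $\Delta_hK(u)=K(u+h)-K(u)$. A kernel has *index* $\beta>0$ if

C) for some integer $r\ge1$, $\;h\sum_{j\in\mathbb Z}|\Delta_h^rK(a+jh)|\le Ch^\beta$ for all real $a$ and $0<h\le1$.

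A kernel in $C^\alpha$, $0<\alpha<\infty$, has index $\alpha$. A kernel of bounded variation has index 1. A kernel that is a $\gamma$-fold integral of a function of bounded variation has index $\gamma+1$. Thus the uniform kernel has index 1, and the triangular and quadratic kernels have index 2.

Rough kernels need a small correction to the weights. Fix a nonnegative kernel $\varphi\in C^\infty$, supported in $(-\frac12,\frac12)$, with $\tilde\varphi\ge0$. The convolution of a narrow even bump with itself will do. The *moment-corrected* estimator replaces $K$ in (2) by $K+\varphi P$, where $P$ is the polynomial of degree less than $p$ for which

$$\frac1m\sum_ju_j^l\,(K+\varphi P)(u_j)=\mathbf 1\{l=0\},\qquad 0\le l<p.\tag{3}$$

Unless this correction is mentioned, the estimator is (2).

## 2. MODELS

The observations are $y_{n,j}=f(j/n)+\varepsilon_{n,j}$, $1\le j\le n$, where $f$ has $p$ continuous derivatives on $[0,1]$. For each $n$ the errors are a segment of a centered, weakly stationary sequence, so that

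$$E(\varepsilon_{n,j}\varepsilon_{n,j+k})=\int_{[-\pi,\pi]}e^{ik\theta}\,dF_n(\theta)$$

for a symmetric measure $F_n$ of total mass $\sigma_n^2$. No spectral density is assumed. The errors form a *fixed process* if $F_n=F$ for all $n$.

A bandwidth sequence is *admissible* if $\lambda\to0$ and $m\to\infty$. There is no loss in taking $m\ge1$. Uniformity in $x$ always refers to compact subsets of $(0,1)$. The variance of the estimator is $V(x,\lambda,n)$. For (2), it has the same value $V(\lambda,n)$ at all design points whose window lies inside $(0,1)$.

Given an admissible sequence and numbers $v_n>0$, define

$$\mu_n(B)=\frac{F_n(B/m)}{v_n},\qquad M_{n,k}=\sup_{|t|\le2^k}\mu_n([t-1,t+1]),\quad k\ge0.\tag{4}$$

The measure $\mu_n$ is the error spectrum at the resolution of the smoother, and $M_{n,k}$ is its largest peak within $k$ octaves. The condition attached to the class $C^\alpha$ is the following.

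T$_\alpha$) If $\alpha$ is finite and not an integer,
$$\lim_{l\to\infty}\ \limsup_{n\to\infty}\ \sum_{k\ge l}4^{-k\alpha}M_{n,k}=0.$$
If $\alpha$ is an integer, $\sup_{n,k}4^{-k\alpha}M_{n,k}<\infty$. If $\alpha=\infty$, T$_r$ holds for some integer $r$.

For finite $\alpha$, T$_\alpha$ implies that $4^{-k\alpha}M_{n,k}$ is bounded. Hence it implies T$_{\alpha'}$ for all $\alpha'>\alpha$.

Two further conditions involve all admissible bandwidths at once. Let $v$ be a positive measurable function on $(0,\infty)$.

R) $v$ is regularly varying at infinity with exponent $-\kappa\le0$, and $F_n([-1/m,1/m])/v(m)\to c\in[0,\infty)$ along every admissible sequence.

S) $k^{-1}\mathrm{Var}(\varepsilon_{n,1}+\dots+\varepsilon_{n,k})\to\tau^2\in[0,\infty)$ whenever $k=k_n\to\infty$ and $k/n\to0$.

Errors with memory parameter $d$ have $\kappa=1-2d$.

## 3. MEAN SQUARED ERROR

The first theorem places no restriction on the measures $F_n$.

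**Theorem 1:** Fix an admissible bandwidth sequence, positive numbers $v_n$, and $0\le\alpha\le\infty$. The following are equivalent.

(a) $V(\lambda,n)/v_n$ has a finite limit for every kernel in $C^\alpha$.

(b) $\mu_n$ converges vaguely to a locally finite measure $\mu$, and T$_\alpha$ holds.

In that case $\mu$ is determined by the limits in (a) for $C^\infty$ kernels. For every kernel $K\in C^\alpha$, $V(x,\lambda,n)/v_n\to\int\tilde K^2d\mu$ uniformly in $x$, with or without moment correction. The moment-corrected estimator satisfies, uniformly in $x$,

$$MSE(x,\lambda,n)=\Big(\frac{\lambda^p s_Kf^{(p)}(x)}{p!}\Big)^2+v_n\int\tilde K^2d\mu+o(\lambda^{2p})+o(v_n).\tag{5}$$

So does the estimator (2), if $K$ has an index $\beta$ with $m^{-2\beta}=o(v_n)$.

Appendix section A.1 contains the proof.

Formula (1) splits the variance into a function of $n\lambda$ and a functional of the kernel. The next theorem lists all formulas of that type. Put $Q_0(K)=1$ and

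$$Q_\kappa(K)=\kappa\int_0^\infty\tilde K(t)^2t^{\kappa-1}dt,\qquad\kappa>0.$$

By Plancherel's theorem, $Q_1(K)=\pi W_K$.

**Theorem 2:** Suppose that $\sigma_n^2$ is bounded, and let $v$ be positive and measurable.

(a) Suppose that $V(\lambda,n)/v(m)\to Q(K)$ for every $C^\infty$ kernel and every admissible sequence, where $Q$ is finite and not identically zero. Then R holds for some $\kappa\ge0$ and $c>0$.

(b) Suppose that R holds and $K$ has index $\beta>\kappa/2$. Then, along every admissible sequence and uniformly in $x$,

$$V(x,\lambda,n)=v(m)\{cQ_\kappa(K)+o(1)\},\tag{6}$$

$$MSE(x,\lambda,n)=\Big(\frac{\lambda^p s_Kf^{(p)}(x)}{p!}\Big)^2+cQ_\kappa(K)v(m)+o(\lambda^{2p})+o(v(m)).\tag{7}$$

See Appendix section A.2 for the proof.

## 4. THE CONVERSE FOR A SINGLE KERNEL

The converses above use a whole class of kernels. Whether one kernel is enough depends on the Mellin transform

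$$\mathcal M_K(z)=\int_0^\infty\tilde K(t)^2t^{z-1}dt,\qquad0<\operatorname{Re}z<2\beta.$$

**Theorem 3:** Let $v$ be regularly varying with exponent $-\kappa<0$, and let $K$ have index $\beta>\kappa/2$.

(a) Suppose that $\sigma_n^2$ is bounded and $\mathcal M_K$ has no zero on the line $\operatorname{Re}z=\kappa$. If (6) holds for this $K$ at design points, along every admissible sequence, then R holds with the same $c$.

(b) If $\mathcal M_K$ has a zero on that line, then for each $c>0$ there is a fixed process for which (6) holds for this $K$ along every admissible sequence, but R fails.

**Lemma 3.1:** For the kernels proportional to $(1-4u^2)^\gamma$ on $(-\frac12,\frac12)$, $\gamma=0,1,2,\dots$, the transform $\mathcal M_K$ has no zero in $0<\operatorname{Re}z<2\gamma+2$. For the triangular kernel, all its zeros in $0<\operatorname{Re}z<4$ have real part 2.

Both are proved in Appendix section A.3. The passage to limits of rescaled spectra follows Deligiannidis and Utev (2013). The nonvanishing criterion comes from Wiener (1932). Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009) use the same kind of criterion, and logarithmically periodic counterexamples, for tails of distributions.

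The question about (1) can now be answered.

**Corollary (3.1):** Suppose that $\sigma_n^2$ is bounded. Each expansion below is understood to hold along every admissible sequence, uniformly in $x$.

(a) Under S, (1) holds for every kernel of index greater than 1/2.

(b) If (1) holds with $f=0$ for any one of the uniform, triangular and quadratic kernels, then S holds.

(c) For a fixed process, $mV(x,\lambda,n)\to\tau^2W_K$ for all kernels that are Hölder of some positive order if and only if S holds and, for every $\eta>0$,

$$F([\theta-h,\theta+h])\le C_\eta\,h\,(1+|\theta|/h)^\eta\qquad(\theta\in\mathbb R,\ 0<h\le1).\tag{8}$$

The same limit holds for all continuous kernels if and only if S holds and $F$ has a bounded density.

This is also proved in section A.3.

*Remark:* In Altman's setting, the quantity in S is a Cesàro mean of the sums $\sigma^2(1+2\sum_{j\le l}\rho_n(j))$, where $\rho_n$ is the correlation function. The existence of $S_\rho$ therefore implies S. For kernels of index above 1/2, neither of her summability conditions D and E is then needed. Condition D bounds the spectral densities uniformly for large $n$. It thus gives T$_0$ with $v_n=1/m$, and Theorem 1 extends her variance formula to all continuous kernels. For Hölder order at most 1/2, however, (1) can fail without moment correction (Example 4).

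## 5. CHOOSING THE BANDWIDTH

Even the error at the best bandwidth determines the condition on the spectrum. Fix $x\in(0,1)$ with $b=s_Kf^{(p)}(x)/p!\ne0$, and let

$$R_n=\inf\{MSE(x,\lambda,n):\ (\log n)/n\le\lambda\le1/\log n\}.$$

For $A>0$ and $\kappa>0$, the function $g_n(\lambda)=b^2\lambda^{2p}+A(n\lambda)^{-\kappa}$ is minimized at

$$\lambda_n^*=\Big(\frac{\kappa A}{2pb^2}\Big)^{1/(2p+\kappa)}n^{-\kappa/(2p+\kappa)}.$$

**Theorem 4:** Let the errors be a fixed process. Let $K$ have index $\beta>\kappa/2$, and suppose that $\mathcal M_K$ has no zero on $\operatorname{Re}z=\kappa$. Then $R_n\sim g_n(\lambda_n^*)$ if and only if

$$F([-\theta,\theta])\sim A\theta^\kappa/Q_\kappa(K)\qquad\text{as }\theta\downarrow0.\tag{9}$$

In that case, any bandwidths $\lambda_n$ in the stated range with $MSE(x,\lambda_n,n)\sim R_n$ satisfy $\lambda_n\sim\lambda_n^*$.

**Corollary (4.1):** Take a fixed process, the uniform, triangular or quadratic kernel, and $f''(x)\ne0$. Then $n^{4/5}R_n$ has a positive finite limit if and only if $k^{-1}\mathrm{Var}(\varepsilon_1+\dots+\varepsilon_k)$ does.

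Condition S also suffices for the expansion of the squared residual on which Altman's analysis of bandwidth selection criteria rests.

**Lemma 4.1:** Suppose that $\sigma_n^2$ is bounded, S holds, and $K$ is continuous with index $\beta>1$. Then, along admissible sequences and uniformly over design points $x=i/n$ in compact subsets of $(0,1)$,

$$E\{y_{n,i}-\hat f_{\lambda,n}(x)\}^2=\sigma_n^2+MSE(x,\lambda,n)-\frac{2\tau^2K(0)}{n\lambda}+o\Big(\frac1{n\lambda}\Big).$$

These three results are proved in Appendix section A.4.

## 6. EXAMPLES

*Example 1: no spectral density.* Let $F$ give mass $1/\{2j(j+1)\}$ to each of the points $\pm1/j$, $j\ge1$. Then $F([-\theta,\theta])\sim\theta$. By Theorem 2, (1) holds with $\tau^2=\pi$ for every kernel of index above 1/2. The errors are nevertheless a sum of sinusoids with random coefficients.

*Example 2: seasonal errors.* Fix $0<\theta_0<\pi$. Add to white noise an uncorrelated process with spectral density $\big||\theta|-\theta_0\big|^{-2d}$, where $0<d<\frac12$. For $d=\frac12$, add instead a process with spectral atoms at $\pm\theta_0$. Condition S holds. With $v_n=1/m$, the peaks $M_{n,k}$ are bounded for $2^k\le m\theta_0/2$. They are $O(m^{2d})$ for all $k$, and of exact order $m^{2d}$ for $2^k\ge m\theta_0$. Hence T$_\alpha$ holds exactly when $\alpha>d$. By Theorem 1, for each admissible sequence there is a kernel in $C^d$ for which $mV(\lambda,n)$ has no finite limit. The case $d=\frac12$ shows that Corollary 3.1(a) is sharp.

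*Example 3: growing correlation range.* Let the covariances be $e^{-|k|/\ell_n}$, where $\ell_n\to\infty$ and $m/\ell_n\to\infty$. With $v_n=\ell_n/m$, the densities of $\mu_n$ are uniformly bounded and tend to $1/\pi$. Theorem 1 gives $V(x,\lambda,n)\sim2\ell_nW_K/m$ for every continuous kernel.

*Example 4: the need for moment correction.* Let $K$ be proportional to

$$\varphi(u)\Big\{1+\sum_{k\ge1}2^{-k/2}\cos(2\pi2^ku)\Big\}.$$

This kernel is in $C^{1/2}$, by Lemma A.4. Take independent errors, $f=1$, a design point $x$, and $m=2^l$ of order $\sqrt n$. By Poisson summation, each term $G$ of the series contributes $\sum_{q\ne0}\tilde G(2\pi mq)\ge0$ to the bias. The term $k=l$ contributes at least a constant times $m^{-1/2}$. The squared bias is therefore not $o(1/m)$, and (1) fails.

*Example 5: a kernel without a converse.* Let $q=(\sqrt5-1)/2$ and $a=1+\sqrt{1+q^3}$. Let $K$ be proportional to $a\mathbf 1\{|u|<\frac12\}+\mathbf 1\{|u|<\frac12q^3\}$. Since $1+q^3=2q$ and $1-q^3=2q^2$, the function $t^2\tilde K(t)^2$ is proportional to

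$$a^2\sin^2(t/2)+2a\sin^2(qt/2)-2a\sin^2(q^2t/2)+\sin^2(q^3t/2).$$

So $\mathcal M_K(z)$ has the factor $a^2+2aX-2aX^2+X^3$, where $X=q^{2-z}$. At $z=1+i\pi/\log q$ we have $X=-q$, and the factor is $a^2-2a-q^3=0$. For this nonnegative unimodal kernel, (1) can hold although S fails.

## 7. CONCLUSIONS

Two features of the error spectrum govern the variance of a kernel smoother. The rescaled spectrum near zero determines the limit. The peaks at higher frequencies determine how smooth the kernels must be for that limit to apply.

For the uniform, triangular and quadratic kernels, and bounded error variances, the classical formula is equivalent to the existence of a long-run variance. Boundary points, unequal spacing and the behavior of bandwidths chosen from the data have not been treated.

## APPENDIX: PROOF OF THEOREMS

For a compactly supported Riemann integrable function $G$, put

$$\tilde G_{h,a}(t)=h\sum_{j\in\mathbb Z}G(a+jh)e^{it(a+jh)}.$$

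As $h\to0$, this converges to $\tilde G(t)$, uniformly in $a$ and locally uniformly in $t$. Write $\tilde G_n$ for the sum on the grid $(u_j)$, where $h=1/m$, and let

$$q_n(G)=\int|\tilde G_n|^2d\mu_n.$$

Then $q_n$ is a nonnegative quadratic form, and $V(x,\lambda,n)=v_nq_n(K)$ for large $n$. If $w$ is a multiple of $h$, a shift of the summation index gives

$$\widetilde{(\Delta_w^rG)}_{h,a}(t)=(e^{-itw}-1)^r\,\tilde G_{h,a}(t).\tag{A.1}$$

The same identity holds for $\tilde G$, with any $w$.

One observation is used several times. Pairs $(n_i,m_i)$ with $n_i$ increasing, $m_i\to\infty$ and $m_i/n_i\to0$ can be completed to an admissible sequence, by taking $m=\sqrt n$ for all other $n$.

### A.1 Proof of Theorem 1

**Lemma A.1:** Let $K$ have index $\beta$. Then $|\tilde K(t)|\le C(1+|t|)^{-\beta}$ for real $t$. For $0<h\le1$,
$$|\tilde K_{h,a}(t)-\tilde K(t)|\le Ch^\beta,$$
both for real $|t|\le\pi/h$ and for complex $|t|\le1$.

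*Proof:* Averaging condition C over $a\in[0,h]$ gives $\int|\Delta_h^rK|\le Ch^\beta$. For $|t|\ge\pi$, the first bound follows from (A.1) with $w=\pi/|t|$. For smaller $|t|$ it is trivial.

Separating even and odd indices gives

$$\tilde K_{h,a}(t)-\tilde K_{h/2,a}(t)=e^{-2\pi ia/h}\tilde K_{h/2,a}(t+2\pi/h).$$

Apply (A.1) to the right side with $w=h/2$. The multiplier has modulus $|e^{-ith/2}+1|^r\ge1$ in both ranges of $t$. By condition C, the difference is at most $Ch^\beta$. Replace $h$ by $h/2^l$ and sum over $l\ge0$. ∎

**Lemma A.2:** Along admissible sequences, uniformly in $x$, the coefficients of $P$ in (3) tend to zero, and the moment-corrected estimator has bias $\lambda^ps_Kf^{(p)}(x)/p!+o(\lambda^p)$. If $K$ has index $\beta$, the estimator (2) has this bias plus $O(m^{-\beta})$, and

$$\Big|V(x,\lambda,n)^{1/2}-\Big\{\int\tilde K(m\theta)^2dF_n(\theta)\Big\}^{1/2}\Big|\le C\sigma_nm^{-\beta}.\tag{A.2}$$

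*Proof:* Equation (3) is a linear system for the coefficients of $P$. Its matrix tends to the positive definite matrix $(\int u^{k+l}\varphi)_{0\le k,l<p}$, and its right side tends to zero. So $P$ exists for large $n$ and tends to zero.

Expand $f(x+\lambda u_j)$ to order $p$. This gives the bias of the corrected estimator. For (2), Lemma A.1 and Cauchy's estimates at $t=0$ show that each discrete moment of $K$ differs from its integral by $O(m^{-\beta})$. Finally, (A.2) follows from Lemma A.1 and the triangle inequality in $L^2(F_n)$. ∎

**Lemma A.3:** Let $G$ be supported in $[-L,L]$. Let $\nu$ be a measure on $[-\pi m,\pi m]$ that gives mass at most $M$ to each interval of length one. Then $\int|\tilde G_n|^2d\nu\le C_LM\|G\|_\infty^2$.

*Proof:* The argument is Gallagher's (1967) proof of the large sieve. On a unit interval $I$, any smooth $g$ satisfies $\sup_I|g|^2\le\int_I(2|g|^2+|g'|^2)$. Take $g=\tilde G_n$ and sum over adjacent unit intervals that cover $[-\pi m,\pi m]$ and lie in $[-2\pi m,2\pi m]$. Parseval's identity gives

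$$\int|\tilde G_n|^2d\nu\le4\pi(2+L^2)M\,\frac1m\sum_jG(u_j)^2\le C_LM\|G\|_\infty^2.\qquad∎$$

**Lemma A.4:** Let $\varphi_t(u)=\varphi(u)\cos tu$. At design points,
$$q_n(\varphi_t)\ge\tfrac16\,\mu_n([t-1,t+1]).$$
If $\alpha>0$ is not an integer, $|t_k|\le C2^k$ and $|e_k|\le1$, then $\sum_ke_k2^{-k\alpha}\varphi_{t_k}\in C^\alpha$.

*Proof:* At a design point the grid is $\mathbb Z/m$. Since $\tilde\varphi\ge0$, Poisson summation gives, for $|y-t|\le1$,

$$\widetilde{(\varphi_t)}_n(y)=\sum_{l\in\mathbb Z}\widetilde{\varphi_t}(y+2\pi ml)\ge\tfrac12\tilde\varphi(y-t)\ge\tfrac12\cos\tfrac12>6^{-1/2}.$$

For the second claim, let $r=\lfloor\alpha\rfloor$. The $l$th derivative of the $k$th term is $O(2^{k(l-\alpha)})$. The series may therefore be differentiated $r$ times. The increments of its $r$th derivative over a distance $h\le1$ are at most

$$C\sum_k\min\{2^{k(r-\alpha)},\,h2^{k(r+1-\alpha)}\}\le C'h^{\alpha-r}.\qquad∎$$

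*Proof that (b) implies (a) and (5):* It will be shown that, for every $G\in C^\alpha$, even or not,

$$q_n(G)\to\int|\tilde G|^2d\mu<\infty\quad\text{uniformly in }x.\tag{A.3}$$

First let $\alpha$ be finite and not an integer, and put $r=\lceil\alpha\rceil$. For $k\ge3$ let

$$D_k=\{t:2^{k-1}<|t|\le T\},\qquad T=\min(2^k,\pi m).$$

If $D_k$ is not empty, take $w=\lfloor\pi m/T\rfloor/m$. Then $w\le\pi2^{1-k}$, and $\pi/4\le|t|w\le\pi$ on $D_k$. Hence $|e^{-itw}-1|\ge\frac12$ there. By (A.1) and Lemma A.3,

$$\int_{D_k}|\tilde G_n|^2d\mu_n\le CM_{n,k}\|\Delta_w^rG\|_\infty^2\le C'4^{-k\alpha}M_{n,k}.$$

By T$_\alpha$, the upper limit of the contribution of $|t|>2^l$ to $q_n(G)$ tends to zero as $l\to\infty$. Vague convergence of $\mu_n$ and locally uniform convergence of $\tilde G_n$ now give (A.3). Since T$_r$ implies T$_{r+1/2}$, this also settles $\alpha=\infty$.

Next let $\alpha=r$ be an integer. The measures $(1+|t|^{2r})^{-1}d\mu_n$ have uniformly bounded mass on unit intervals. Also $m|e^{-it/m}-1|\ge2|t|/\pi$ for $|t|\le\pi m$. Apply Lemma A.3 with these measures to $G$ and to $m^r\Delta_{1/m}^rG$. For $G$ supported in $[-L,L]$, this gives

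$$q_n(G)\le C_L\big(\|G\|_\infty^2+\|G^{(r)}\|_\infty^2\big).$$

The same bound holds for $\int|\tilde G|^2d\mu$, which is at most $\liminf q_n(G)$. Statement (A.3) is already known for $C^\infty$ functions. It extends to $C^r$ by mollification and the triangle inequality.

Taking $G=K$ in (A.3) proves (a). Taking $G=u^l\varphi$ and using Lemma A.2 shows that $q_n(\varphi P)\to0$. So moment correction does not change the limit. Adding the squared bias from Lemma A.2 gives (5) in both cases.

*Proof that (a) implies (b):* Work at design points. Then $q_n(G)$ converges for every even $G\in C^\alpha$. If $\int G\ne0$, this follows by scaling. If $\int G=0$, it follows from the parallelogram law applied to the kernels $\varphi\pm G$.

*Step 1: integer and infinite $\alpha$.* Let $\alpha=r$ be an integer. Apply the uniform boundedness principle to the continuous seminorms $q_n^{1/2}$, on the even $C^r$ functions supported in $[-\frac12,\frac12]$. It gives $q_n(G)\le C\|G\|_{C^r}^2$. With $G=\varphi_t$, Lemma A.4 yields $\mu_n([t-1,t+1])\le C(1+|t|)^{2r}$, which is T$_r$.

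On the Fréchet space of even $C^\infty$ functions with that support, the same principle gives this bound for some $r$. Thus T$_\infty$ holds whatever the value of $\alpha$.

*Step 2: vague convergence.* By T$_\infty$, the sequence $\mu_n$ is vaguely relatively compact, and its limit points are symmetric and of polynomial growth. Let $\mu$ be one of them. By (A.3) along a subsequence, $\int\tilde G^2d\mu=\lim q_n(G)$ for even $G\in C^\infty$.

Polarization shows that these limits determine $\int\tilde G(t)\tilde\varphi(\eta t)\,d\mu(t)$ for each $\eta>0$. Letting $\eta\to0$ determines $\int\tilde G\,d\mu$. For odd $G$ this integral is zero. The Fourier transform of the tempered distribution $\mu$ is therefore determined. So there is only one limit point. This also proves the uniqueness assertion of the theorem.

*Step 3: noninteger $\alpha$.* This is a gliding hump argument. If T$_\alpha$ fails, there is $\delta>0$ such that

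$$\limsup_n\sum_{k\ge l}4^{-k\alpha}M_{n,k}>\delta\quad\text{for every }l.$$

Start from $G_0=0$ and $n_0=0$. Given the smooth even function $G_{i-1}$, make the following choices in order.

1. Choose $n_i'>n_{i-1}$ so that $q_n(G_{i-1})$ varies by less than $1/i$ over $n\ge n_i'$.

2. Choose $l_i$, beyond all indices $k$ used so far, so that $|q_n(G_{i-1}+H)-q_n(G_{i-1})|<1/i$ for all $n\le n_i'$. This is required for every $H$ supported in $[-\frac12,\frac12]$ with $\|H\|_\infty\le\|\varphi\|_\infty\sum_{k\ge l_i}2^{-k\alpha}$.

3. Choose $n_i>n_i'$ and a finite set $I_i$ of integers $k\ge l_i$ with $\sum_{k\in I_i}4^{-k\alpha}M_{n_i,k}>\delta$. For $k\in I_i$, choose $|t_k|\le2^k$ with $\mu_{n_i}([t_k-1,t_k+1])\ge M_{n_i,k}/2$.

4. Put $G_i=G_{i-1}+\sum_{k\in I_i}\pm2^{-k\alpha}\varphi_{t_k}$. Choose the signs one at a time, so that each new term has nonnegative $q_{n_i}$-inner product with the sum before it.

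By Lemma A.4, $q_{n_i}(G_i)\ge q_{n_i}(G_{i-1})+\delta/12$, and $G=\lim G_i$ is an even function in $C^\alpha$. The second choice, at stages $i$ and $i+1$, gives

$$|q_{n_i'}(G)-q_{n_i'}(G_{i-1})|<1/i,\qquad|q_{n_i}(G)-q_{n_i}(G_i)|<1/i.$$

Hence $q_{n_i}(G)-q_{n_i'}(G)\ge\delta/12-3/i$. This contradicts the convergence of $q_n(G)$. ∎

### A.2 Proof of Theorem 2

From here on, $v_n=v(m)$. Let $\mu^{(\kappa)}$ be the symmetric measure with $\mu^{(\kappa)}([-t,t])=t^\kappa$ for $t>0$. Then $\int\tilde K^2d\mu^{(\kappa)}=Q_\kappa(K)$.

**Lemma A.5:** Let $\sigma_n^2$ be bounded and $v$ be regularly varying with exponent $-\kappa\le0$. Suppose that $F_n([-1/m,1/m])=O(v(m))$ along every admissible sequence. Then, along any such sequence, $\mu_n$ is vaguely relatively compact. Each limit point satisfies $\mu([-t,t])\le Ct^\kappa$ for $t>0$. Along a subsequence converging to $\mu$, $\int g\,d\mu_n\to\int g\,d\mu$ for every continuous $g$ that is $O(|t|^{-\gamma})$ at infinity for some $\gamma>\kappa$.

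*Proof:* There is $L$ such that $F_n([-1/k,1/k])\le Lv(k)$ for all real $k$ with $L\le k\le n/L$. Otherwise the violating pairs could be thinned and completed to an admissible sequence that contradicts the hypothesis.

Fix $0<\eta<\gamma-\kappa$. By Potter's bound (Bingham, Goldie and Teugels 1987, Theorem 1.5.6), $L$ can be enlarged so that $v(k)/v(m)\le2(m/k)^{\kappa+\eta}$ for $L\le k\le m$. For large $n$ it follows that

$$\mu_n([-t,t])\le Ct^{\kappa+\eta},\qquad t\ge1.$$

For $t\le m/L$, this is seen by taking $k=m/t$. For $t>m/L$, use $\mu_n(\mathbb R)=\sigma_n^2/v(m)\le2\sigma_n^2(m/L)^{\kappa+\eta}/v(L)$.

The bound gives relative compactness and uniformly small tails for $\int|g|\,d\mu_n$. For fixed $t>0$, regular variation gives $\limsup\mu_n([-t,t])\le Lt^\kappa$, which bounds $\mu$. ∎

*Proof of (b):* Condition R for the bandwidths $\lambda/t$ gives $\mu_n([-t,t])\to ct^\kappa$. By symmetry, $\mu_n\to c\mu^{(\kappa)}$ vaguely. Lemmas A.1 and A.5 give $\int\tilde K^2d\mu_n\to cQ_\kappa(K)$. Since $m^{-2\beta}=o(v(m))$, Lemma A.2 gives (6) and (7).

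*Proof of (a):* Put $K_a(u)=a^{-1}K(u/a)$. Smoothing with $K_a$ and bandwidth $\lambda$ is the same as smoothing with $K$ and bandwidth $a\lambda$. Choose $K$ with $Q(K)>0$. Then

$$v(am)/v(m)\to Q(K_a)/Q(K)\qquad\text{as }m\to\infty.$$

The limits for $a$ and $1/a$ are both finite, so both are positive. A positive measurable function with this property is regularly varying (Bingham, Goldie and Teugels 1987, Theorem 1.4.1). Call its exponent $-\kappa$. It follows that $Q(K_a)=a^{-\kappa}Q(K)$ for every $C^\infty$ kernel.

By Theorem 1, $\mu_n$ converges to a nonzero measure $\mu$ that is determined by $Q$. The limit is thus the same for all admissible sequences. It satisfies $\int\tilde K(at)^2d\mu=a^{-\kappa}\int\tilde K^2d\mu$. By the uniqueness argument of Step 2, the image of $\mu$ under $t\mapsto at$ is $a^{-\kappa}\mu$. So $\mu([-t,t])=ct^\kappa$ with $c>0$, and monotonicity forces $\kappa\ge0$. Since $\mu$ has no atoms at $\pm1$, $\mu_n([-1,1])\to c$. This is R. ∎

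### A.3 Proofs of Theorem 3, Lemma 3.1 and Corollary 3.1

*Proof of Theorem 3(a):* There is $t_0>0$ such that $|\tilde K_n|\ge\frac12$ on $[-t_0,t_0]$ for large $m$. Hence

$$F_n([-t_0/m,t_0/m])\le4V(x,\lambda,n).\tag{A.4}$$

Applied to the bandwidths $t_0\lambda$, this verifies the hypothesis of Lemma A.5. Let $\mu$ be a limit point of $\mu_n$. Apply (6) and (A.2) to the bandwidths $a\lambda$. Lemma A.5 then gives

$$\int\tilde K(at)^2d\mu(t)=ca^{-\kappa}Q_\kappa(K),\qquad a>0.$$

The measure $c\mu^{(\kappa)}$ satisfies the same equations. Neither measure has an atom at zero.

Let $\nu$ be the image of $|t|^{-\kappa}d(\mu-c\mu^{(\kappa)})$ under $y=\log|t|$. By Lemma A.5, its total variation on unit intervals is uniformly bounded. The function $k(y)=e^{\kappa y}\tilde K(e^y)^2$ is integrable, and

$$\int k(y+w)\,d\nu(y)=0\quad\text{for all real }w.$$

For continuous compactly supported $\chi$, the convolution $\chi*\nu$ is bounded and continuous. By Fubini's theorem, it integrates to zero against every translate of $k$.

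Wiener's theorem states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no real zero. The transform of $k$ is $\xi\mapsto\mathcal M_K(\kappa+i\xi)$, so $\chi*\nu=0$. As $\chi$ is arbitrary, $\nu=0$. By symmetry, $\mu=c\mu^{(\kappa)}$. Therefore $\mu_n([-1,1])\to c$. ∎

*Proof of Theorem 3(b):* Let $\mathcal M_K(\kappa+i\xi)=0$. Necessarily $\xi\ne0$. Let $F^0$ have density $\kappa v(1/|\theta|)/(2|\theta|)$ on a small symmetric interval about zero, and no mass elsewhere. Karamata's theorem, $\kappa\int_m^\infty v(k)k^{-1}dk\sim v(m)$, gives $F^0([-1/m,1/m])\sim v(m)$. Take a process with spectral measure

$$dF=c\{1+\cos(\xi\log|\theta|)\}\,dF^0.$$

Along a subsequence on which $\xi\log m\to\omega$ modulo $2\pi$, $\mu_n$ converges vaguely to

$$d\mu=c\{1+\cos(\xi\log|t|-\omega)\}\,d\mu^{(\kappa)}.$$

For every $\omega$,

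$$\int\tilde K^2d\mu=cQ_\kappa(K)+c\kappa\operatorname{Re}\{e^{-i\omega}\mathcal M_K(\kappa+i\xi)\}=cQ_\kappa(K).$$

So (6) holds, by Lemma A.5 and (A.2). However,

$$\mu([-1,1])=c+c\operatorname{Re}\{e^{-i\omega}\kappa/(\kappa+i\xi)\}$$

depends on $\omega$, and every $\omega$ arises from some admissible sequence. Hence R fails. ∎

*Proof of Lemma 3.1:* For the first family, $\tilde K(t)$ is a multiple of $t^{-\nu}J_\nu(t/2)$, where $J_\nu$ is the Bessel function of order $\nu=\gamma+\frac12$. For $0<\operatorname{Re}z<2\nu+1$, the Weber–Schafheitlin integral (Watson 1944, §13.41) is

$$\int_0^\infty J_\nu(t)^2t^{z-2\nu-1}dt=\frac{\Gamma(2\nu+1-z)\,\Gamma(z/2)}{2^{2\nu+1-z}\,\Gamma(\nu+1-z/2)^2\,\Gamma(2\nu+1-z/2)}.$$

Every gamma function here has an argument with positive real part, so the value is not zero.

The case $\nu=\frac12$ shows that $I(z)=\int_0^\infty t^{z-3}\sin^2t\,dt$ has a meromorphic continuation with no zeros or poles off the real axis. For the triangular kernel, $\tilde K(t)=16t^{-2}\sin^2(t/4)$. From $\sin^4t=\sin^2t-\frac14\sin^22t$,

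$$\int_0^\infty t^{z-5}\sin^4t\,dt=(1-2^{2-z})\,I(z-2).$$

This holds directly for $2<\operatorname{Re}z<4$, and by continuation for $0<\operatorname{Re}z<4$. Nonreal zeros therefore have real part 2. For real $z$ the integral is positive. ∎

*Proof of Corollary 3.1:* Take $v(m)=1/m$ and $c=\tau^2/\pi$. For the uniform kernel, $m^2V(x,\lambda,n)$ is the variance of a sum of $N$ consecutive errors, where $|N-m|\le1$. Moreover $N=m$ when $m$ is an integer and $2nx$ is not. So S is equivalent to (6) for this kernel. By Theorem 2(b), Theorem 3(a) and Lemma 3.1, S is equivalent to R. The same three results give (a) and (b).

By Theorem 1, the variance limit in (c) holds throughout $C^\alpha$ if and only if R holds and T$_\alpha$ holds along every admissible sequence. Requiring T$_\alpha$ for all $\alpha>0$ is the same as requiring $2^{-k\eta}M_{n,k}$ to be bounded for each $\eta>0$. For a fixed process, this holds along every admissible sequence exactly when

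$$\sup_{m\ge1}\ \sup_t\ (1+|t|)^{-\eta}\,m\,F\Big(\Big[\frac{t-1}m,\frac{t+1}m\Big]\Big)<\infty.$$

With $h=1/m$ and $\theta=t/m$, this is (8). In the same way T$_0$ corresponds to (8) with $\eta=0$, which says that $F$ has a bounded density. ∎

### A.4 Proofs of Theorem 4, Corollary 4.1 and Lemma 4.1

*Proof of Theorem 4:* Put $m_n^*=n\lambda_n^*$. Both terms of $g_n(\lambda_n^*)$ are constant multiples of $(m_n^*)^{-\kappa}$, and $m_{n+1}^*/m_n^*\to1$. Also

$$\frac{g_n(a\lambda_n^*)}{g_n(\lambda_n^*)}=\frac{\kappa a^{2p}+2p\,a^{-\kappa}}{2p+\kappa}.\tag{A.5}$$

This ratio has its unique minimum at $a=1$, and tends to infinity as $a\to0$ or $a\to\infty$.

Suppose that (9) holds. Theorem 2(b) gives $MSE(x,\lambda,n)\sim g_n(\lambda)$ along every sequence in the stated range, and hence uniformly over it. Both conclusions follow from (A.5).

Conversely, suppose that $R_n\sim g_n(\lambda_n^*)$. Put $U(m)=m^\kappa\int\tilde K(m\theta)^2dF(\theta)$. By Lemma A.2, uniformly over the range,

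$$MSE(x,\lambda,n)^{1/2}=(1+o(1))\{b^2\lambda^{2p}+U(m)m^{-\kappa}\}^{1/2}+O(m^{-\beta}).\tag{A.6}$$

Choose $\lambda_n$ in the range with $MSE(x,\lambda_n,n)\sim R_n$, and put $m_n=n\lambda_n$. When $m_n\ge m_n^*$, the last term of (A.6) is $o(R_n^{1/2})$, so $\lambda_n=O(\lambda_n^*)$. Thus $m_n\le Cm_n^*$ in all cases. By (A.4),

$$F\Big(\Big[-\frac{t_0}{Cm_n^*},\frac{t_0}{Cm_n^*}\Big]\Big)=O\big((m_n^*)^{-\kappa}\big).$$

Hence $F([-\theta,\theta])\le C\theta^\kappa$ for all $\theta>0$. The measures $m^\kappa F(\cdot/m)$ therefore give mass at most $Ct^\kappa$ to $[-t,t]$. Since $\tilde K^2$ is continuous and $O(|t|^{-2\beta})$, the function $U$ is bounded, and

$$U(m')-U(m)\to0\quad\text{whenever }m\to\infty\text{ and }m'/m\to1.\tag{A.7}$$

The inequality $MSE(x,\lambda_n^*,n)\ge R_n$ and (A.6) give $\liminf U(m_n^*)\ge A$. By (A.7), $\liminf_{m\to\infty}U(m)\ge A$. The last term of (A.6) is therefore negligible over the whole range, and

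$$g_n(\lambda_n^*)\sim b^2\lambda_n^{2p}+U(m_n)m_n^{-\kappa}\ge(1+o(1))\,g_n(\lambda_n).$$

By (A.5), $\lambda_n\sim\lambda_n^*$, and then $U(m_n)\to A$. By (A.7), $U(m)\to A$ as $m\to\infty$. With (A.2), this is (6) for $v(m)=m^{-\kappa}$ and $c=A/Q_\kappa(K)$. Theorem 3(a) gives (9). ∎

*Proof of Corollary 4.1:* Take $p=2$ and $\kappa=1$, and use Lemma 3.1. The constant $n^{4/5}g_n(\lambda_n^*)$ takes every positive value as $A$ varies. By the proof of Corollary 3.1, (9) is equivalent to S with $\tau^2=A/W_K$. ∎

*Proof of Lemma 4.1:* Expanding the square gives

$$\sigma_n^2+MSE(x,\lambda,n)-2\,\mathrm{Cov}\{\varepsilon_{n,i},\hat f_{\lambda,n}(x)\}.$$

Take $v_n=1/m$. By Lemma A.1, the covariance is

$$\int\tilde K_n(m\theta)\,dF_n(\theta)=\frac1m\int\tilde K\,d\mu_n+O(m^{-\beta}).$$

Under S, $\mu_n$ converges vaguely to $\tau^2/(2\pi)$ times Lebesgue measure. Since $\beta>1$, Lemma A.5 and Fourier inversion give $\int\tilde K\,d\mu_n\to\tau^2K(0)$. ∎
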